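\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionk}{Assumption K}
\newtheorem*{assumptionm}{Assumption M}
\newtheorem*{assumptionseven}{Assumption 7}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{\textbf{Constrained Moment Selection: A Short Proof of Uniform Validity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained moment selection uses an empirical likelihood estimator to decide which moment inequalities enter a critical value. The main theorem of Tabri and Walker (2020) states that the resulting confidence sets are uniformly asymptotically valid, are not conservative, and have maximal asymptotic coverage one. This paper gives a short, self-contained proof of all three statements. We compare the empirical likelihood weights with one explicit feasible vector, which shows at once that the estimator exists and that it moves each studentized moment by a stochastically bounded amount. Coverage then follows from monotonicity of the test statistic. The argument needs no Lagrange multipliers and no earlier theorem on empirical likelihood or moment selection. It also removes two conditions on the model and avoids two incorrect steps in the original proof.
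\end{abstract}

\section{Introduction}

Many econometric models restrict a parameter only through the signs of finitely many expectations. Missing-data problems \citep{IM} and entry games \citep{CT} are familiar cases. The observations $W_1,\ldots,W_n$ are i.i.d.\ with law $F$, and the parameter $\theta$ satisfies
\begin{equation}\label{ineq}
E_F\,g_j(W_i,\theta)\ge 0,\qquad j=1,\ldots,J,
\end{equation}
for known functions $g_j$. A confidence set collects the values of $\theta$ at which a test does not reject \eqref{ineq}.

The generalized moment selection (GMS) test of \citet{AS} computes its critical value after discarding the inequalities whose sample means are large. \citet{TW}, henceforth TW, make this selection with reweighted means, where the weights maximize the empirical likelihood subject to \eqref{ineq}. They call the method constrained moment selection (CMS). \citet{LT} use the same tilting to test stochastic dominance. Theorem~1 of TW gives the asymptotic size of CMS confidence sets and is the result that justifies their use.

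The proof in TW has three layers. It rewrites the empirical likelihood program as a saddle-point problem in a slackness parameter and a multiplier. It then obtains a rate of convergence from the generalized empirical likelihood theory of \citet{AG}, at the price of bounds on the variances and a high-level condition, Assumption~T. Finally, it argues that the CMS and GMS critical values agree with probability tending to one, uniformly, and appeals to the size theorem of \citet{AS}.

This paper proves the theorem directly. One deterministic inequality, whose proof takes a few lines, replaces the first two layers. The third is unnecessary, because validity does not require CMS and GMS to select the same moments. It is enough that CMS keeps the moments whose studentized means stay bounded. The only outside results we use are textbook limit theorems. Assumption~T and the variance bounds drop out, and the same inequality gives the limiting local power of the test.

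The ingredients have precedents. Analyzing empirical likelihood through its weights is the approach of \citet{DGN} and \citet{N}. The closest result to our inequality is Lemma~13 of \citet{DGN}, which bounds the Euclidean distance from uniform weights over a divergence ball. \citet[Lemma~5.2]{PS} obtain deterministic existence and error bounds under equality constraints, by way of multipliers. Our comparison vector consists of Euclidean likelihood weights \citep{O}, and the comparison uses the classical bound of Hellinger distance by Kullback--Leibler divergence (see the proof of Lemma~5.35 in \citealp{V}). The reduction to subsequences, and the domination of the selection vector by a fixed one, come from \citet{AG} and \citet{AS}. Our contribution is to combine these devices into a complete and elementary proof for CMS.

Section~\ref{setup} defines the model and the procedures, Section~\ref{results} states the results, and Section~\ref{conclusion} concludes. Appendix~\ref{assumptions} lists the conditions on the test statistic, Appendix~\ref{proofs} proves the theorems, and Appendix~\ref{lemmas} proves the two lemmas they use.

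We write $\R_{[+\infty]}=(-\infty,+\infty]$ and $\R_{+,\infty}=[0,+\infty]$. Inequalities between vectors and the negative part $z^-=\max\{-z,0\}$ are coordinatewise. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, and ``wp$\to1$'' means with probability tending to one.

\section{Setup}\label{setup}

\subsection{Model and Test Statistic}

Let $g=(g_1,\ldots,g_J)^\top$. Under $F$, let $g(W_i,\theta)$ have mean $\mu$, variances $\sigma_j^2$ and correlation matrix $\Omega(\theta,F)$, and put $D=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_J^2)$. Fix $\varepsilon,\delta,M>0$. Let $\varPsi_2$ be the set of correlation matrices with determinant above $\varepsilon$. Its closure $\overline{\varPsi}_2$ is a compact set of invertible matrices.

\begin{definition}\label{model}
The model $\mathcal F$ is any nonempty set of pairs $(\theta,F)$ under which the $W_i$ are i.i.d., $\Omega(\theta,F)\in\varPsi_2$, and, for every $j$,
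\[
\mu_j\ge0,\qquad 0<\sigma_j^2<\infty,\qquad E_F|g_j(W_i,\theta)/\sigma_j|^{2+\delta}\le M.
\]
\end{definition}

Let $\hat g_n$, $\hat\Sigma_n$ and $\hat\Omega_n$ be the sample mean, covariance matrix (with divisor $n$) and correlation matrix of the $g(W_i,\theta)$, and let $\hat D_n$ be the diagonal part of $\hat\Sigma_n$. We usually suppress the argument $\theta$. The test statistic is built from a real-valued function $S(m,\Sigma)$ of a vector $m\in\R^J_{[+\infty]}$ and an invertible covariance matrix:
\begin{equation}\label{stat}
T_n=S(n^{1/2}\hat g_n,\hat\Sigma_n)=S(\hat z_n,\hat\Omega_n),\qquad \hat z_n:=n^{1/2}\hat D_n^{-1/2}\hat g_n .
\end{equation}
The second equality is the scale invariance in Assumption~\ref{a1}. The leading example is the modified method of moments function $S_1(m,\Sigma)=\sum_j(m_j^-)^2/\Sigma_{jj}$.

\subsection{GMS and CMS Critical Values}

For $Z^*\sim N(0,I_J)$ and $b\in\R^J_{[+\infty]}$, define
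\[
H(x;b,\Omega):=P\big(S(\Omega^{1/2}Z^*+b,\Omega)\le x\big).
\]
The moment selection function, denoted $\varphi^{(1)}$ in TW, is $\varphi_j(\xi)=0$ if $\xi_j\le1$ and $\varphi_j(\xi)=+\infty$ otherwise. Given thresholds $\kappa_n>0$, the GMS critical value $\hat c_n$ is the $1-\alpha$ quantile of $H(\cdot\,;\varphi(\hat z_n/\kappa_n),\hat\Omega_n)$.

CMS first computes the solution $\acute p$ of
\begin{equation}\label{EL}
\max_p\Big\{\sum_{i=1}^n\ln p_i:\ \sum_{i=1}^np_i\,g(W_i,\theta)\ge0,\ \sum_{i=1}^np_i=1,\ p\ge0\Big\}
\end{equation}
and sets
\[
\acute z_n:=n^{1/2}\hat D_n^{-1/2}\sum_{i=1}^n\acute p_i\,g(W_i,\theta),\qquad \acute\varphi_n:=\varphi(\acute z_n/\kappa_n).
\]
Its critical value $\acute c_n=\acute c_n(\theta,1-\alpha)$ is the $1-\alpha$ quantile of $H(\cdot\,;\acute\varphi_n,\hat\Omega_n)$, so that
\begin{equation}\label{quantile}
\acute c_n\le x\quad\Longleftrightarrow\quad H(x;\acute\varphi_n,\hat\Omega_n)\ge1-\alpha .
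\end{equation}
The test may be defined in any way when $\hat\Sigma_n$ is singular or \eqref{EL} has no strictly positive feasible point. Lemma~\ref{limit} shows that the probability of this event vanishes.

\section{Main Results}\label{results}

Assumptions 1--3 and 7, which concern $S$, are stated in Appendix~\ref{assumptions} with the numbering of TW. Two further assumptions of theirs are used.

\begin{assumptionk}
1.\ $\kappa_n\to\infty$. \ 2.\ $n^{1/2}/\kappa_n\to\infty$.
\end{assumptionk}

\begin{assumptionm}
Some $(\theta,F)\in\mathcal F$ has $\mu_j>0$ for every $j$.
\end{assumptionm}

\subsection{Asymptotic Size}

\begin{theorem}\label{size}
Let $\alpha\in(0,1/2)$, and let Assumptions 1--3 and Part~1 of Assumption~K hold. Then:
\begin{enumerate}
\item $\liminf_{n\to\infty}\inf_{(\theta,F)\in\mathcal F}P_F\big(T_n(\theta)\le\acute c_n(\theta,1-\alpha)\big)\ge1-\alpha$.
\item Equality holds in Part~1 if Assumption~7 and Part~2 of Assumption~K also hold.
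\item $\limsup_{n\to\infty}\sup_{(\theta,F)\in\mathcal F}P_F\big(T_n(\theta)\le\acute c_n(\theta,1-\alpha)\big)=1$ if Assumption~M holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proofsize}.
\end{proof}

This contains Theorem~1 of TW. Their parameter spaces $\mathcal F_+$ and $\mathcal F_{++}$ satisfy Definition~\ref{model} and two extra restrictions. The variances must lie in a fixed compact subset of $(0,\infty)$, and Assumption~T asks that the tilted mean exist and be bounded wp$\to1$. We use neither restriction. Assumption~T also does not exclude the fixed pairs that Parts 2 and 3 rely on, since under a fixed pair the tilted mean exists wp$\to1$ and converges in probability to $\mu$ by Lemma~\ref{limit}.

The proof rests on a change of variables. Let $A_n$ be the $J\times n$ matrix with columns
\[
a_i:=n^{-1/2}\hat D_n^{-1/2}\big(g(W_i,\theta)-\hat g_n\big),\qquad\text{so that}\qquad A_n\mathbf 1=0,\quad A_nA_n^\top=\hat\Omega_n .
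\]
Weights $p_i=(1+u_i)/n$ that sum to one give the studentized mean $\hat z_n+A_nu$. Hence \eqref{EL} is equivalent to
\begin{equation}\label{ELu}
\max_u\Big\{\sum_{i=1}^n\ln(1+u_i):\ \hat z_n+A_nu\ge0,\ \mathbf 1^\top u=0,\ u\ge-\mathbf 1\Big\}.
\end{equation}
The vector
\begin{equation}\label{v}
v:=A_n^\top\hat\Omega_n^{-1}\hat z_n^-
\end{equation}
raises each negative sample moment to zero and leaves the others alone. When $v$ is feasible, the maximizer has at least the likelihood of $v$. Lemma~\ref{tilt} deduces from this that
\begin{equation}\label{key}
\max_j|\acute z_{n,j}-\hat z_{n,j}|\le2\|v\|+\|v\|^2\qquad\text{whenever}\quad\min_iv_i\ge-\tfrac12 .
\end{equation}
Under the null, this condition holds wp$\to1$ and $\|v\|=O_p(1)$. Tilting therefore cannot carry a bounded studentized moment past the diverging threshold $\kappa_n$.

\begin{remark}
Two steps of the original proof do not hold as written. Step~1 of Appendix~C.1 in TW infers from an $O_p(n^{-1/2})$ bound that the tilted and sample means are \emph{equal} wp$\to1$. The proof of their Lemma~D.2 obtains feasibility from the claim that $P(\hat g_{n,j}<0)\to0$. If $J=1$ and $g(W_i,\theta)\sim N(0,1)$, then $\hat g_n<0$ with probability $1/2$, while the tilted mean is nonnegative, so both claims fail. Our proof uses neither.
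\end{remark}

\subsection{Limiting Local Power}

Inequality \eqref{key} does not involve the null hypothesis, so null sequences and local alternatives can be handled together.

\begin{definition}\label{regular}
Let $(\theta_n,F_n)$ be a sequence, indexed by an infinite set of sample sizes, under which the data are i.i.d.\ and the variances are positive and finite. Let $h_n:=n^{1/2}D^{-1/2}\mu$, evaluated at $(\theta_n,F_n)$. The sequence is \emph{regular with limit} $(h,\Omega)$ if the moments $E_{F_n}|g_j(W_i,\theta_n)/\sigma_j|^{2+\delta}$ are bounded and
\[
h_n\to h\in\R^J_{[+\infty]},\qquad \Omega(\theta_n,F_n)\to\Omega\in\overline{\varPsi}_2 .
\]
\end{definition}

\begin{theorem}\label{power}
Let Assumption~1 and Part~1 of Assumption~K hold. Consider a regular sequence with limit $(h,\Omega)$ such that $h_n/\kappa_n\to\pi\in\R^J_{+,\infty}$ and no $\pi_j$ equals $1$. Then $\acute c_n=\hat c_n$ wp$\to1$. Suppose also that $H(\cdot\,;\varphi(\pi),\Omega)$ is strictly increasing at its $1-\alpha$ quantile $c$, and that $H(\cdot\,;h,\Omega)$ is continuous at $c$. Then $P_{F_n}(T_n>\acute c_n)\to1-H(c;h,\Omega)$.
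\end{theorem}
\begin{proof}
See Appendix~\ref{proofpower}.
\end{proof}

This is the conclusion of Theorem~2 of TW, expressed through the limits of their local alternatives. In their notation, $h=h_1+\Pi(\theta_0,F_0)\eta$, $\pi=\pi_1$ and $\Omega=\Omega_0$.

\section{Conclusion}\label{conclusion}

The size properties of CMS follow from a single feature of the tilted estimator: it differs from the sample mean by $O_p(1)$ standard errors. The proof of Theorem~\ref{size} applies unchanged to any first-step estimator with this feature along regular sequences. For empirical likelihood, one likelihood comparison verifies it. Theorems 3 and 4 of TW, on the finite-sample ordering of power and on distant alternatives, are separate statements that we do not treat.

\appendix

\section{Assumptions on the Test Statistic}\label{assumptions}

These conditions originate in \citet{AS}.

\begin{assumption}\label{a1}
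1.\ $S(m,\Sigma)$ is nonincreasing in $m$. \
2.\ $S(\Delta m,\Delta\Sigma\Delta)=S(m,\Sigma)$ for every positive definite diagonal $\Delta$. \
3.\ $S\ge0$. \
4.\ As a function of $m$ and a correlation matrix, $S$ is continuous at each point of $\R^J_{[+\infty]}\times\overline{\varPsi}_2$.
\end{assumption}

\begin{assumption}\label{a2}
For $b\in\R^J_{+,\infty}$ and $\Omega\in\overline{\varPsi}_2$, the function $H(\cdot\,;b,\Omega)$ is continuous on $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a3}
$S(m,\Omega)>0$ if and only if some $m_j$ is negative.
\end{assumption}

\begin{assumptionseven}
For some $(\theta,F)\in\mathcal F$, the function $H(\cdot\,;h,\Omega(\theta,F))$ is continuous at its $1-\alpha$ quantile, where $h_j=0$ if $\mu_j=0$ and $h_j=+\infty$ if $\mu_j>0$.
\end{assumptionseven}

Assumption~2 of TW has two more parts, which we do not need.

\begin{remark}
TW print the continuity condition for finite $m$, and several conditions for $\Omega\in\varPsi_2$. The procedure, however, evaluates $S$ at infinite $m$ and at sample correlation matrices that can leave $\varPsi_2$, and limits of correlation matrices can lie on its boundary. We have written the domains to cover these arguments. This reading is already needed for the limit (2.5) in TW, and it changes nothing for the two statistics they consider.

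If $S$ were left free at such arguments, the theorem would be false. Take $J=2$, $\kappa_n=(\ln n)^{1/2}$ and normal moments with unit variances. Halving $S_1$ whenever $m$ has an infinite coordinate halves the limiting critical value at $\mu=(0,1)$, and the set undercovers. Adding $\sum_je^{-m_j}$ to $S_1(m,\Omega)$ whenever $\det\Omega\le\varepsilon$ gives limiting coverage $1/2$ when $\mu=(1,1)$ and $\det\Omega(\theta_n,F_n)=\varepsilon+1/n$.
\end{remark}

\section{Proofs of Theorems}\label{proofs}

\subsection{Theorem \ref{size}}\label{proofsize}

\begin{proof}
\textbf{Outline.} Lemma~\ref{limit} shows that, along a regular sequence with limit $(h,\Omega)$, the procedure is well defined wp$\to1$ and
\begin{equation}\label{facts}
\hat z_n\dto\Omega^{1/2}Z^*+h,\qquad \hat\Omega_n\pto\Omega,\qquad \acute z_n-\hat z_n=O_p(1).
\end{equation}
Steps 1 and 2 bound the coverage along a regular sequence in $\mathcal F$, for which $h\ge0$. Step~3 makes the bound uniform, and Step~4 shows that it is attained.

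\medskip\noindent\textbf{Step 1.} Suppose every $h_j$ is infinite. Then $\hat z_n\ge0$ wp$\to1$, and on this event $T_n=0\le\acute c_n$ by Assumptions \ref{a1} and \ref{a3}. Coverage tends to one. The constant sequence at the pair in Assumption~M is of this kind, which proves Part~3.

\medskip\noindent\textbf{Step 2.} Suppose some $h_k$ is finite. Put $b_j=0$ if $h_j$ is finite and $b_j=+\infty$ otherwise, so that $b\le h$. If $h_j$ is finite, then $\acute z_{n,j}=O_p(1)$ by \eqref{facts}. Since $\kappa_n\to\infty$, it follows that $\acute\varphi_n\le b$ wp$\to1$.

By Assumption~\ref{a3}, $H(0;b,\Omega)\le P\big((\Omega^{1/2}Z^*)_k\ge0\big)=1/2$. By Assumption~\ref{a2} and right continuity at zero, every $\beta\in(1/2,1)$ therefore equals $H(x;b,\Omega)$ for some $x>0$. For such $\beta$ and $x$,
\begin{equation}\label{two}
P_{F_n}(T_n\le x)\to H(x;h,\Omega)\ge\beta\qquad\text{and}\qquad H(x;b,\hat\Omega_n)\pto\beta .
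\end{equation}
The first limit follows from \eqref{facts}, the continuous mapping theorem and Assumption~\ref{a2}. The inequality holds because $b\le h$ and $S$ is nonincreasing. For the second limit, $S(\tilde\Omega^{1/2}Z^*+b,\tilde\Omega)\to S(\Omega^{1/2}Z^*+b,\Omega)$ pointwise as $\tilde\Omega\to\Omega$, and the limit has no atom at $x$. Hence $H(x;b,\cdot)$ is continuous at $\Omega$.

Now take $\beta\in(1/2,1-\alpha)$. Monotonicity of $S$ and \eqref{two} give
\[
H(x;\acute\varphi_n,\hat\Omega_n)\le H(x;b,\hat\Omega_n)<1-\alpha\qquad\text{wp}\to1,
\]
so $\acute c_n>x$ wp$\to1$ by \eqref{quantile}. Thus $\liminf_nP_{F_n}(T_n\le\acute c_n)\ge\lim_nP_{F_n}(T_n\le x)\ge\beta$. Letting $\beta\uparrow1-\alpha$ shows that the lower limit of the coverage is at least $1-\alpha$.

\medskip\noindent\textbf{Step 3.} Choose sample sizes and pairs $(\theta_n,F_n)\in\mathcal F$ along which the coverage converges to the left side of Part~1. Since $\R^J_{+,\infty}\times\overline{\varPsi}_2$ is compact, a subsequence is regular. Steps 1 and 2 apply to it and prove Part~1.

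\medskip\noindent\textbf{Step 4.} Take the constant sequence at the pair in Assumption~7. Some $\mu_k$ is zero, since otherwise $H(\cdot\,;h,\Omega)$ would be the distribution function of the point mass at zero and would jump at its quantile. So Step~2 applies, with $h=b$. If $\mu_j>0$, then Lemma~\ref{limit} and Part~2 of Assumption~K give
\[
\acute z_{n,j}/\kappa_n=(n^{1/2}/\kappa_n)\big(\mu_j/\sigma_j+o_p(1)\big)\pto+\infty .
\]
Hence $\acute\varphi_n=b$ wp$\to1$. Take $\beta\in(1-\alpha,1)$ in \eqref{two}. Then $\acute c_n\le x$ wp$\to1$ by \eqref{quantile}, so
\[
\limsup_nP_F(T_n\le\acute c_n)\le H(x;h,\Omega)=\beta .
\]
Letting $\beta\downarrow1-\alpha$ and using Part~1 proves Part~2.
\end{proof}

\subsection{Theorem \ref{power}}\label{proofpower}

\begin{proof}
By Lemma~\ref{limit}, both $\hat z_n/\kappa_n$ and $\acute z_n/\kappa_n$ converge in probability to $\pi$. As no $\pi_j$ equals $1$, both selection vectors equal $b:=\varphi(\pi)$ wp$\to1$. This proves the first claim.

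If $x<c<x'$ are continuity points of $H(\cdot\,;b,\Omega)$, then $H(x;b,\Omega)<1-\alpha<H(x';b,\Omega)$. The argument for the second limit in \eqref{two}, together with \eqref{quantile}, gives $x<\acute c_n\le x'$ wp$\to1$. Such points $x,x'$ can be taken arbitrarily close to $c$, so $\acute c_n\pto c$. Since $T_n\dto S(\Omega^{1/2}Z^*+h,\Omega)$, Slutsky's theorem gives the second claim.
\end{proof}

\section{Technical Lemmas}\label{lemmas}

\subsection{A Deterministic Bound for the Restricted Estimator}

\begin{lemma}\label{tilt}
Suppose $\hat\Sigma_n$ is invertible and the vector $v$ in \eqref{v} satisfies $\min_iv_i\ge-1/2$. Then \eqref{EL} has a unique solution, this solution is strictly positive, and $\max_j|\acute z_{n,j}-\hat z_{n,j}|\le2\|v\|+\|v\|^2$.
\end{lemma}

\begin{proof}
\textbf{Outline.} We check that $v$ is feasible in \eqref{ELu} and compare it with the maximizer.

\medskip\noindent\textbf{Step 1.} Since $A_n\mathbf 1=0$ and $A_nA_n^\top=\hat\Omega_n$, we have $\mathbf 1^\top v=0$ and $\hat z_n+A_nv=\hat z_n+\hat z_n^-\ge0$. So $v$ is feasible, and $\prod_i(1+u_i)$ attains a positive maximum on the compact convex feasible set. The maximizer $u$ is unique because the logarithm is strictly concave.

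\medskip\noindent\textbf{Step 2.} Put $r_i=(1+u_i)^{1/2}-1$, so that $u_i=2r_i+r_i^2$. We have $\ln(1+s)\le s$ for $s>-1$, and $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$. Because $\sum_iv_i=\sum_iu_i=0$,
\[
-\|v\|^2\le\sum_i\ln(1+v_i)\le\sum_i\ln(1+u_i)=2\sum_i\ln(1+r_i)\le2\sum_ir_i=-\|r\|^2 .
\]
Hence $\|u\|\le2\|r\|+\|r\|^2\le2\|v\|+\|v\|^2$. Finally, $\acute z_n-\hat z_n=A_nu$, and the rows of $A_n$ are unit vectors because $\hat\Omega_n$ has unit diagonal. The Cauchy--Schwarz inequality gives the bound.
\end{proof}

\subsection{Limits Along Regular Sequences}

\begin{lemma}\label{limit}
Along a regular sequence with limit $(h,\Omega)$:
\begin{enumerate}
\item $\hat\Omega_n\pto\Omega$ and $\hat z_n=R_n(G_n+h_n)$, where $R_n$ is diagonal, $R_n\pto I_J$ and $G_n\dto N(0,\Omega)$. In particular, $\hat z_n\dto\Omega^{1/2}Z^*+h$ in $\R^J_{[+\infty]}$.
\item The hypotheses of Lemma~\ref{tilt} hold wp$\to1$, and $\acute z_n-\hat z_n=O_p(1)$.
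\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Outline.} Step~1 applies the usual limit theorems, and Step~2 bounds $v$.

\medskip\noindent\textbf{Step 1.} For each $n$, the vectors $Y_i=D^{-1/2}(g(W_i,\theta_n)-\mu)$ are i.i.d.\ with mean zero. Their covariance matrices tend to $\Omega$, and $E\|Y_i\|^{2+\delta}\le C$ for a constant $C$. Let $\bar Y$ be their average. Lyapunov's central limit theorem gives $G_n:=n^{1/2}\bar Y\dto N(0,\Omega)$. The weak law of large numbers for row-wise i.i.d.\ arrays with bounded moments of order $1+\delta/2$ gives
\[
D^{-1/2}\hat\Sigma_nD^{-1/2}=n^{-1}\sum_iY_iY_i^\top-\bar Y\bar Y^\top\pto\Omega .
\]
Hence $\hat\Sigma_n$ is invertible wp$\to1$, $R_n:=\hat D_n^{-1/2}D^{1/2}\pto I_J$, and $\hat\Omega_n\pto\Omega$. The identity $\hat z_n=R_n(G_n+h_n)$ follows from the definitions.

\medskip\noindent\textbf{Step 2.} For each $\eta>0$, the union bound and Markov's inequality give
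\[
P_{F_n}\big(\max_i\|Y_i\|>\eta n^{1/2}\big)\le C\eta^{-2-\delta}n^{-\delta/2}\to0 .
\]
As $a_i=n^{-1/2}R_n(Y_i-\bar Y)$, we get $\max_i\|a_i\|\pto0$. Since $h_n$ is bounded below, $\hat z_n^-=O_p(1)$. Since $\Omega$ is invertible, $\hat\Omega_n^{-1}=O_p(1)$. Therefore
\[
\max_i|v_i|\le\max_i\|a_i\|\,\|\hat\Omega_n^{-1}\hat z_n^-\|\pto0,\qquad \|v\|^2=(\hat z_n^-)^\top\hat\Omega_n^{-1}\hat z_n^-=O_p(1),
\]
and Lemma~\ref{tilt} gives Part~2.
\end{proof}

\end{document}
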